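# Generic Identification of the Discount Factor and Competitive Effects in Anonymous Dynamic Logit Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether anonymity of payoffs, with no normalization, identifies the discount factor in a dynamic discrete game. We consider stationary games with logit shocks whose state consists of lagged actions and an exogenous finite Markov chain with a nonsingular transition matrix. A firm's payoff depends on its rivals only through how many of them currently take each action. For almost all parameter values, and in every Markov perfect equilibrium, discount factors are point identified if and only if there are at least five firms, or four firms and at least three actions. In these cases one equilibrium also identifies all competitive effects, including those on inactive firms. In the remaining cases every discount factor in $(0,1)$ fits the data. The proof rests on a result of separate interest: in the Aguirregabiria–Mira model and every larger linear family, the parameters, equilibrium choice probabilities, and value functions satisfy no nontrivial polynomial relation. Generic rank conditions can therefore be verified at strategies that are not an equilibrium.

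## 1 Introduction

Empirical models of dynamic oligopoly usually assume that a firm cares how many of its rivals are active, but not which ones. Hao, Kasahara, and Shimotsu (2026), henceforth HKS, discovered that this restriction carries information about the firm's discount factor. They characterize the identified set as the common roots of a system of polynomials, provided that a rank condition holds and the system is not identically zero. In applying this characterization, they also assume that the payoff of an inactive firm is known or does not depend on its rivals.

We ask whether anonymity is enough by itself. The question matters when a firm that stays out of a market, or declines to adopt a technology, is still affected by what its rivals do. The answer turns out to depend on the number of firms.

The main obstacle is that the data come from an equilibrium. It is often easy to show that a rank condition holds for almost all choice probabilities. But the equilibria of an anonymous game with many firms form a null set of choice probabilities, because the number of states grows exponentially with the number of firms and the number of parameters does not. Solving the model numerically at one parameter value does not settle the matter either, since it says nothing about equilibria on other branches.

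We obtain three results, all for games with logit shocks whose state consists of lagged actions and an exogenous finite Markov chain.

First, we remove this obstacle. Take any linear family of payoffs that contains the entry model of Aguirregabiria and Mira (2007), and let the discount factors vary. Any nonzero polynomial in the parameters, choice probabilities, and value functions is then nonzero in *every* equilibrium of almost every game in the family (Proposition 1). A generic rank condition can thus be verified at any convenient strategy profile.

Second, we determine the generic identified set under anonymity alone when the exogenous transition matrix is nonsingular (Proposition 2). In an entry game with two firms, the identified set of the discount factor is $[0,1)$. With three or four firms it is $(0,1)$, so the data reveal that a firm looks ahead but not how far. With five or more it is a point. In the last case, the data also identify the effect of rivals on the payoff of every action, and hence all the other equilibria of the game. With three or more actions, the threshold falls from five firms to four.

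Third, when the inactive payoff does not depend on rivals, an explicit count replaces the high-level conditions of HKS (Proposition 3). Exchangeability then generically point identifies the discount factor with three or more firms. The only case left open has three firms, two actions, and a serially independent exogenous state. There we prove only that the identified set is finite.

### 1.1 Related literature

Rust (1994) and Magnac and Thesmar (2002) show that the discount factor is not identified without payoff restrictions. Abbring and Daljord (2020) obtain set identification from exclusion restrictions in single-agent models, and Komarova et al. (2018) study joint identification when payoffs are linear in parameters. In games, Pesendorfer and Schmidt-Dengler (2008) identify payoffs given the discount factor, the payoff of one action, and a rank condition.

The closest work is HKS. The idea of combining exchangeability with the irrelevance of rivals' lagged actions is theirs. Their Corollary 1 allows general linear restrictions and gives polynomials of degree at most the number of states. It does not say when these polynomials are nonzero or have a single common root, which HKS check numerically in a three-firm example.

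Liu and Lin (2026) count the rival policies and transition kernels needed to identify payoffs up to location, and show that identification is weak when those policies are close together. They treat rival policies as environments that vary across observations. We observe one equilibrium, in which the rivals' policies are endogenous.

Doraszelski and Escobar (2010) prove generic regularity of Markov perfect equilibria by perturbing unrestricted payoffs. Such perturbations are unavailable here, because they violate the identifying restrictions. De Paula and Tang (2020) support the genericity of an equilibrium rank condition by numerical calculation. Our use of tame geometry for genericity follows Blume and Zame (1994). We combine it with the transcendence theorem of Ax (1971) and a Lie bracket argument of the kind used in geometric control (Jurdjevic, 1997). We know of no earlier application of Ax's theorem to identification in games.

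Section 2 sets out the model and the genericity result. Section 3 gives the identification results, Section 4 specializes them to entry games, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Generic Properties of Equilibria

### 2.1 Framework and basic assumptions

There are $N\ge2$ firms, each choosing from $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. Action $K$ is being inactive. The state is $x=(S,y)$, where $y\in\mathcal A^N$ is the lagged action profile. The exogenous state $S\in\mathcal S$ takes $m\geq 1$ values and has a fixed transition matrix $T$. There are $J=mK^N$ states. Firm $i$ has discount factor $\beta_i$ and receives $\pi_i(k,a_{-i},x)+\varepsilon_i(k)$ from action $k$.

**Assumption 1.** *The shocks are private and independent across firms, actions, and periods, and independent of the exogenous state. They are type-I extreme value with mean zero and unit scale. The researcher knows $T$ and the choice probabilities $p_{ik}(x)$ of one stationary Markov perfect equilibrium at all states.*

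Let $\Delta$ be the set of strictly positive choice probability arrays $p$, and write $p_{-i}(a_{-i}|x)=\prod_{j\ne i}p_{ja_j}(x)$. For $\theta=(\pi,\beta)$, $p\in\Delta$, and $V\in\mathbb R^{NJ}$, define $\psi(\theta,p,V)\in\mathbb R^{NKJ}$ by

$$
\psi_{ik}(x):=V_i(x)-\sum_{a_{-i}}p_{-i}(a_{-i}|x)\Big[\pi_i(k,a_{-i},x)+\beta_i\sum_{S'}T(S,S')V_i(S',k,a_{-i})\Big].\tag{1}
$$

By the inversion of Hotz and Miller (1993), $(p,V)$ are the choice probabilities and integrated value functions of an equilibrium if and only if

$$
-\log p=\psi(\theta,p,V).\tag{2}
$$

We next specify the family in which the true parameter is generic. Let $\#(a_{-i})$ be the number of rivals that choose action 1. Fix one-to-one functions $g:\mathcal S\to\mathbb R$ and $e:\mathcal A\to\mathbb R$. Fix also a function $h$ on $\{0,\dots,N-1\}$ whose $(N-1)$th difference is nonzero, such as $h(u)=\log(1+u)$.

**Assumption 2.** *The true parameter lies in $\Theta=\mathcal L\times B$. The set $B$ is either $(0,1)^N$ or its diagonal. The set $\mathcal L$ is a linear space of payoff profiles that contains all profiles of the form*

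$$
\pi_i(k,a_{-i},x)=\theta^{FC}_{ik}+\theta^{RS}_k\,g(S)+\theta^{EC}_k\,e(y_i)+\theta^{RN}_k\,h(\#(a_{-i}))\quad(k<K),\qquad \pi_i(K,\cdot,\cdot)=0.\tag{3}
$$

For $K=2$, (3) includes the specification of Aguirregabiria and Mira (2007), in which payoffs differ across firms only through fixed costs. The space $\mathcal L$ may be this family, the space of all anonymous payoffs, or anything in between. Assumption 2 only defines "almost all." The researcher does not use it.

### 2.2 Absence of polynomial restrictions

Let $\Omega=\Theta\times\Delta\times\mathbb R^{NJ}$, an open subset of an affine space. Call a subset of $\Omega$ *thin* if it lies in the zero set of a polynomial that is not identically zero on $\Omega$. Every semialgebraic null set is thin. A property holds *generically* if it holds in every equilibrium of every $\theta$ outside a closed Lebesgue-null subset of $\Theta$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and let $Z\subset\Omega$ be thin. Then, generically, $(\theta,p,V)\notin Z$.*

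*Proof sketch.* Otherwise a polynomial vanishes along an analytic branch of equilibria. By Ax's theorem, some product of integer powers of the choice probabilities must then be constant along the branch. A dimension count shows that such products are also preserved by the firms' first-order best responses to payoff changes. This holds for an open set of discount factors and therefore also at $\beta=0$. Lie brackets of the myopic responses span every direction in $\Delta$, so no such product exists. See Appendix A.1.

To show that a polynomial in $p$ is not identically zero, we may evaluate it on the boundary of $\Delta$, for example at pure strategies. We do so repeatedly below.

## 3 Identification of the Discount Factor and Payoffs

### 3.1 The identified set

From now on, payoffs do not depend on rivals' lagged actions. The researcher's restrictions apply firm by firm, so we fix firm $i$. We drop its index except on the true discount factor $\beta_i$, and $y$ now denotes its own lagged action.

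Let $n=K^{N-1}$. Let $\mathcal E$ be the $mn$-dimensional space of functions on $\mathcal S\times\mathcal A^{N-1}$, and let $\mathcal C\subset\mathcal E$ consist of the functions of $S$ alone. We view $V_y$ and $\psi_{ky}$, which depend on $S$ and rivals' lagged actions, as elements of $\mathcal E$. We do the same for $\pi_{ky}$, which depends on $S$ and rivals' current actions. The matrix $T$ acts on $\mathcal E$ through the first argument. Define

$$
(P_yf)(S,z):=\sum_{a_{-i}}p_{-i}(a_{-i}|S,y,z)f(S,a_{-i}).
$$

If every rival repeats its lagged action, then $P_y=I$. Proposition 1 therefore implies that all $P_y$ are generically invertible. This verifies the rank condition in Proposition 7 of HKS.

Suppose the researcher restricts $\pi$ to a linear space $\mathcal P\subset\mathcal E^{K^2}$. Define a linear map on $\mathcal P\times\mathcal E^K$ by

$$
L_\beta(\pi,V):=\big(V_y-P_y(\pi_{ky}+\beta TV_k)\big)_{k,y},
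$$

and let $H(\beta)$ be its image. By (2), the identified set of the discount factor is $\{\beta\in[0,1):-\log p_i\in H(\beta)\}$. Every $H(\beta)$ lies in

$$
H^+:=\big\{\big(V_y-P_y(\pi_{ky}+TW_k)\big)_{k,y}:\ \pi\in\mathcal P,\ V,W\in\mathcal E^K\big\}.
$$

The restrictions that define $H^+$ do not involve $\beta$. The number of remaining restrictions is

$$
c(\beta):=\dim H^+-\dim H(\beta).
$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $\mathcal P$ contains firm $i$'s payoff in every profile of $\mathcal L$. In (a)–(c), suppose the stated bound holds whenever all $P_y$ are invertible.*

*(a) If $c(\beta)\ge2$ on $[0,1)$, the identified set is generically $\{\beta_i\}$.*

*(b) If $c(\beta)\ge1$ on $[0,1)$, it is generically finite.*

*(c) If $c(0)\ge1$, it generically excludes $0$.*

*Moreover, in any equilibrium, the identified set contains every $\beta\in[0,1)$ with $c(\beta)=0$.*

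To compute $c(\beta)$, take a subspace $\mathcal G$ with $\mathcal C\subset\mathcal G\subset\mathcal E$, and define

$$
\kappa(\mathcal G):=\dim(T\mathcal E+\mathcal G)-\dim\mathcal G,\qquad
\mathcal P_0(\mathcal G):=\{\pi\in\mathcal G^{K^2}:\pi_{Ky}=0\text{ for all }y\}.
$$

**Lemma 2.** *If all $P_y$ are invertible and $\mathcal P_0(\mathcal G)\subset\mathcal P\subset\mathcal G^{K^2}$, then*

$$
c(\beta)=(K-1)\kappa(\mathcal G)-\big[\dim\mathcal P-\dim\mathcal P_0(\mathcal G)\big]+\dim\operatorname{Ker}L_\beta .
$$

### 3.2 Identification by anonymity alone

Let $\mathcal F\subset\mathcal E$ consist of the functions that are invariant to permutations of the rivals.

**Assumption 3 (Anonymity).** *Every payoff in $\mathcal L$ is independent of rivals' lagged actions and satisfies $\pi_{ky}\in\mathcal F$ for all $k$ and $y$. The researcher imposes nothing else, so $\mathcal P=\mathcal F^{K^2}$.*

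Some payoff changes can never be detected. For $\chi\in\mathcal C^K$, let

$$
(G_\beta\chi)_{ky}:=\chi_y-\beta T\chi_k .
$$

Then $L_\beta(G_\beta\chi,\chi)=0$ for every $p$. This is the familiar indeterminacy among fixed costs, entry costs, and scrap values (Aguirregabiria and Suzuki, 2014). It leaves unchanged the *competitive effects* $\pi_{ky}(S,a_{-i})-\pi_{ky}(S,a'_{-i})$.

The number of ways to distribute $N-1$ rivals over $K$ actions is $s=\binom{N+K-2}{K-1}$, so $\dim\mathcal F=ms$. Define

$$
d:=n-s,\qquad b:=(K-1)d-K(s-1).
$$

For each exogenous state, $(K-1)d$ counts the asymmetries in behavior that must be explained by continuation values. The term $K(s-1)$ counts the unknown competitive effects on the inactive payoff.

**Proposition 2.** *Suppose Assumptions 1–3 hold and $T$ is nonsingular. Then the following hold generically for every firm $i$.*

*(a) If $N\ge5$, or if $N=4$ and $K\ge3$, the identified set of the discount factor is $\{\beta_i\}$. The identified set of the payoff is $\{\pi+G_{\beta_i}\chi:\chi\in\mathcal C^K\}$, so all competitive effects are point identified.*

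*(b) If $N=3$, or if $N=4$ and $K=2$, the identified set of the discount factor is $(0,1)$.*

*(c) If $N=2$, it is $[0,1)$.*

*In (b) and (c), even if $\beta_i$ is known, the competitive effects consistent with the data form an affine space of dimension $-mb>0$.*

*Proof sketch.* Lemma 2 gives $c(\beta)\ge mb$, and $b\ge2$ in case (a). The other claims follow from exact ranks of $L_\beta$. We compute these at specially chosen rival strategies and transfer them to equilibria by Proposition 1. See Appendix A.4.

Adding $(G_{\beta_i}\chi,\chi)$ to $(\pi,V)$ leaves (1) unchanged at every $p$, and not only at the observed one. This gives the following corollary.

**Corollary 1.** *In case (a) of Proposition 2, one equilibrium generically identifies the choice probabilities of all equilibria of the game. It also identifies those of every game obtained by adding a known function to the payoffs, such as an entry subsidy.*

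This contrasts with the general failure of counterfactual identification in dynamic games (Kalouptsidi, Scott, and Souza-Rodrigues, 2017).

**Remark 1.** Identification comes from asymmetry among rivals. Suppose the equilibrium is invariant to permutations of firm $i$'s rivals and the $P_y$ are invertible. Then $V=0$ and $\pi_{ky}=-P_y^{-1}\psi_{ky}\in\mathcal F$ rationalize the data at every $\beta$. Proposition 2(a) shows that generic differences in fixed costs supply enough asymmetry. It makes no claim about the strength of identification when those differences are small.

### 3.3 Identification when the inactive payoff does not depend on rivals

We now return to the setting of HKS and allow any $T$.

**Assumption 4.** *For some subspace $\mathcal G\supset\mathcal C$,*

$$
\mathcal P_0(\mathcal G)\subset\mathcal P\subset\{\pi\in\mathcal G^{K^2}:\pi_{Ky}\in\mathcal C\text{ for all }y\},
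$$

*and $\mathcal P$ contains firm $i$'s payoff in every profile of $\mathcal L$.*

This covers both a zero inactive payoff and an unknown scrap value that depends on $S$ but not on rivals.

**Proposition 3.** *Suppose Assumptions 1, 2, and 4 hold. Generically, the identified set of firm $i$'s discount factor is $[0,1)$ if $\kappa(\mathcal G)=0$, is finite if $(K-1)\kappa(\mathcal G)=1$, and is $\{\beta_i\}$ if $(K-1)\kappa(\mathcal G)\ge2$.*

Consider the two restrictions of HKS, imposed at all own actions and states. Exchangeability is $\mathcal G=\mathcal F$, for which

$$\kappa(\mathcal F)=d\cdot\operatorname{rk}(T).$$

The zero cross-difference takes $\mathcal G$ to be the functions additively separable in $S$ and $a_{-i}$. Then $\mathcal E/\mathcal G=(\mathbb R^m/\text{constants})\otimes(\mathbb R^n/\text{constants})$, so

$$\kappa(\mathcal G)=(n-1)(\operatorname{rk}(T)-1).$$

## 4 Example: Dynamic Entry Game

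Table 1 collects the results for $K=2$ and a nonsingular $T$ with $m=3$, as in the numerical game of HKS.

**Table 1: Generic Identified Set of the Discount Factor**

| $N$ | $d$ | $b$ | Anonymity alone | Exchangeability, Assumption 4 | Zero cross-difference, Assumption 4 |
|---|---|---|---|---|---|
| 2 | 0 | −2 | $[0,1)$ | $[0,1)$ | $\{\beta_i\}$ |
| 3 | 1 | −3 | $(0,1)$ | $\{\beta_i\}$ | $\{\beta_i\}$ |
| 4 | 4 | −2 | $(0,1)$ | $\{\beta_i\}$ | $\{\beta_i\}$ |
| 5 | 11 | 3 | $\{\beta_i\}$ | $\{\beta_i\}$ | $\{\beta_i\}$ |
| 6 | 26 | 16 | $\{\beta_i\}$ | $\{\beta_i\}$ | $\{\beta_i\}$ |

The row $N=3$ shows that the unique root that HKS find at one parameter value persists at almost all values of their parameters and in all equilibria. It also shows that their restriction on the inactive payoff matters. If that payoff is only assumed anonymous, exchangeability excludes no positive discount factor. With five firms, the restriction is unnecessary.

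With three or four firms, anonymity remains testable. The proof of Lemma 2 shows that $H^+$ has codimension $(K-1)^2md>0$ in $\mathcal E^{K^2}$. None of these overidentifying restrictions involves the discount factor.

## 5 Conclusion

In dynamic logit games with lagged actions as states and a nonsingular exogenous transition matrix, anonymity generically identifies discount factors and competitive effects exactly when there are enough firms: five with two actions, and four with more. The argument works because equilibrium imposes no polynomial restriction on the model's objects, so the same method applies to any rank condition that is polynomial in them. Our proof of that fact uses the logit form. We leave open its extension to other shock distributions, as well as inference near symmetric equilibria.

## References

Abbring, J. H., and Ø. Daljord (2020). Identifying the discount factor in dynamic discrete choice models. *Quantitative Economics* 11, 471–501.

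Aguirregabiria, V., and P. Mira (2007). Sequential estimation of dynamic discrete games. *Econometrica* 75, 1–53.

Aguirregabiria, V., and J. Suzuki (2014). Identification and counterfactuals in dynamic models of market entry and exit. *Quantitative Marketing and Economics* 12, 267–304.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268.

Blume, L. E., and W. R. Zame (1994). The algebraic geometry of perfect and sequential equilibrium. *Econometrica* 62, 783–794.

Bochnak, J., M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

de Paula, Á., and X. Tang (2020). Testable implications of multiple equilibria in discrete games with correlated types. arXiv:2012.00787.

Doraszelski, U., and J. F. Escobar (2010). A theory of regular Markov perfect equilibria in dynamic stochastic games: Genericity, stability, and purification. *Theoretical Economics* 5, 369–402.

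Hao, Y., H. Kasahara, and K. Shimotsu (2026). Semiparametric identification of the discount factor and payoff function in dynamic discrete choice models. arXiv:2507.19814, version of November 2026.

Hotz, V. J., and R. A. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies* 60, 497–529.

Jurdjevic, V. (1997). *Geometric Control Theory*. Cambridge University Press.

Kalouptsidi, M., P. T. Scott, and E. Souza-Rodrigues (2017). On the non-identification of counterfactuals in dynamic discrete games. *International Journal of Industrial Organization* 50, 362–371.

Komarova, T., F. Sanches, D. Silva Junior, and S. Srisuma (2018). Joint analysis of the discount factor and payoff parameters in dynamic discrete choice models. *Quantitative Economics* 9, 1153–1194.

Liu, H., and Z. Lin (2026). What variation identifies payoffs in a dynamic game? arXiv:2609.14069.

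Magnac, T., and D. Thesmar (2002). Identifying dynamic discrete decision processes. *Econometrica* 70, 801–816.

Pesendorfer, M., and P. Schmidt-Dengler (2008). Asymptotic least squares estimators for dynamic games. *Review of Economic Studies* 75, 901–928.

Rust, J. (1994). Structural estimation of Markov decision processes. In *Handbook of Econometrics*, Vol. 4, 3081–3143. Elsevier.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L., and C. Miller (1994). On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics* 85, 19–56.

## Appendix A: Proofs of Propositions and Lemmas

We use standard facts on the dimension and nonsingular points of real algebraic and semialgebraic sets (Bochnak, Coste, and Roy, 1998, Chapters 2–3), and the following two results.

**(F1)** (Ax, 1971, Theorem 3.) Let $f_1,\dots,f_u$ be complex power series in $t_1,\dots,t_D$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(f_1,\dots,f_u,e^{f_1},\dots,e^{f_u})$ has transcendence degree at least $u+\operatorname{rk}(\partial f/\partial t)$ over $\mathbb C$.

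**(F2)** (van den Dries and Miller, 1994; van den Dries, 1998, Chapters 4 and 6.) The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal and has definable choice and analytic cell decomposition. In particular, a definable set with empty interior has a Lebesgue-null closure. If the projection of a definable set has nonempty interior, then the set contains the graph of an analytic function on some open ball.

### A.1 Proof of Proposition 1

Let $f$ be a polynomial that vanishes on $Z$ but not on all of $\Omega$. The set of points of $\Omega$ that satisfy (2) and $f=0$ is definable. If its projection on $\Theta$ has empty interior, (F2) gives the result. Otherwise, it contains the graph $\Sigma$ of an analytic map $\theta\mapsto(p(\theta),V(\theta))$ on an open ball. We derive a contradiction. Let $D=\dim\Theta$, so that $\dim\Omega=D+NKJ$.

**Step 1: The Zariski closure of the branch.** Let $\Lambda\subset\mathbb R^{NKJ}$ be the real span of the integer vectors $w$ for which $w^\top\psi$ is constant on $\Sigma$. Let $r=\dim\Lambda$, and let $q$ be the generic rank of the Jacobian of $\psi$ along $\Sigma$.

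On $\Sigma$, some $NKJ-r$ coordinates of $\psi$ are linearly independent over $\mathbb Q$ modulo constants, and they span the others modulo constants. Since $p=e^{-\psi}$ on $\Sigma$, (F1) shows that the field $\mathbb C(\psi,p)$ of functions of $\theta$ has transcendence degree at least $NKJ-r+q$.

The differentials of the elements of this field lie in the $q$-dimensional span of $d\psi$. Choose $D-q$ coordinates of $\theta$ whose differentials are independent modulo this span. They are algebraically independent over $\mathbb C(\psi,p)$, because differentiating a relation of minimal degree would make their differentials dependent modulo the span. As $\psi$ is a polynomial in $(\theta,p,V)$, the field $\mathbb C(\theta,p,V)$ has transcendence degree at least $D+NKJ-r$.

The real Zariski closure of $\Sigma$ is irreducible because $\Sigma$ is connected and analytic. By the preceding bound, its codimension is at most $r$. Its singular locus is a proper algebraic subset and so does not contain $\Sigma$. Its nonsingular points in $\Omega$ therefore form a nonempty analytic manifold $X$ of codimension at most $r$.

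For each integer generator $w$ of $\Lambda$, both $w^\top\psi$ and $\prod p^{w}$ are constant on $\Sigma$. After clearing denominators, these are polynomial identities, so they extend to $X$. Hence

$$
w^\top\psi\ \text{ and }\ w^\top\log p\ \text{ are constant on }X\text{ for every }w\in\Lambda.\tag{4}
$$

Points of $X$ need not satisfy (2).

**Step 2: The tangent spaces of $X$.** For $p\in\Delta$, let $\mathcal N_p$ be the space of vectors of the form $w_{ik}(x)=\nu_i(x)p_{ik}(x)$. Expressed as changes in $\log p$, the tangent space of $\Delta$ is $\mathcal N_p^\perp$. Thus the space of covectors

$$\Gamma_p:=\{d(w^\top\log p):w\in\Lambda\}$$

has dimension $r-\dim(\Lambda\cap\mathcal N_p)$. Replace $X$ by a nonempty open subset on which this dimension is constant.

Fix a point of $X$, and let $Q^p$ be the state transition matrix under $p$. For a fixed $w\in\Lambda\cap\mathcal N_p$, the derivative of $w^\top\psi$ with respect to $V_i$ is $\nu_i^\top(I-\beta_iQ^p)$. It vanishes for all $i$ only if $w=0$. The covectors in $\Gamma_p$ have no $dV$ component. Therefore the sum

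$$
\Gamma_p\oplus\{d(w^\top\psi):w\in\Lambda\cap\mathcal N_p\}\tag{5}
$$

is direct and has dimension $r$. By (4), it annihilates the tangent space of $X$. Since $X$ has codimension at most $r$, (5) is the entire annihilator.

The elements of (5) with no $dV$ component are exactly those of $\Gamma_p$. Hence the projection of the tangent space of $X$ on the $(\theta,p)$ coordinates is $\mathbb R^D\times\Gamma_p^\perp$, which has constant dimension. By the constant rank theorem, a small open piece of $X$ projects onto a manifold with these tangent spaces. That manifold is locally invariant under translations of $\theta$. It therefore contains a product $U\times Y$, where $U\subset\Theta$ is open and $Y\subset\Delta$ is a submanifold with tangent space $\Gamma_p^\perp$ at each $p\in Y$.

**Step 3: Myopic responses are tangent to $Y$.** Fix $(\theta,p)\in U\times Y$, a point of $X$ above it, and a direction $\dot\pi\in\mathcal L$. Let $\bar\pi_i(x)$ be the expectation of $\dot\pi_i$ at $x$ when all firms follow $p$. Set

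$$
\dot V_i:=(I-\beta_iQ^p)^{-1}\bar\pi_i,\qquad\dot\psi:=\psi\big((\dot\pi,\beta),p,\dot V\big).
$$

Because $\psi$ is linear in $(\pi,V)$, the vector $\dot\psi$ is its derivative in the direction $(\dot\pi,\dot V)$ with $\beta$ and $p$ held fixed. By construction, $\sum_kp_{ik}(x)\dot\psi_{ik}(x)=0$, that is, $\dot\psi\in\mathcal N_p^\perp$. Both summands of (5) thus annihilate this direction, so it is tangent to $X$. Then (4) gives $w^\top\dot\psi=0$ for all $w\in\Lambda$.

For fixed $p\in Y$ and $\dot\pi$, the quantity $w^\top\dot\psi$ is a rational function of $\beta$ alone. It vanishes on an open subset of $B$ and has no pole at $0$, so it vanishes at $\beta=0$. The change $-\dot\psi$ in $\log p$, evaluated at $\beta=0$, is therefore tangent to $Y$.

Use the coordinates $\ell_{ik}(x)=\log(p_{ik}(x)/p_{iK}(x))$, $k<K$, and write $\partial_{ikx}=\partial/\partial\ell_{ik}(x)$. We have shown that, for every $\dot\pi\in\mathcal L$, the vector field

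$$
\sum_{i,\,k<K,\,x}\ \sum_{a_{-i}}p_{-i}(a_{-i}|x)\big[\dot\pi_i(k,a_{-i},x)-\dot\pi_i(K,a_{-i},x)\big]\,\partial_{ikx}\tag{6}
$$

is tangent to $Y$ at every point of $Y$.

**Step 4: $Y$ is open.** Lie brackets of fields tangent to $Y$ are tangent to $Y$. By (3), the fields (6) include the constant fields

$$
\xi_j=\sum_x\partial_{j1x},\qquad\xi_g=\sum_{j,x}g(S)\partial_{j1x},\qquad\xi_e=\sum_{j,x}e(y_j)\partial_{j1x},
$$

and the fields $\zeta_k=\sum_{j,x}h_j(x)\partial_{jkx}$ for $k<K$. Here $h_j(x)$ is the expectation of $h(\#(a_{-j}))$ at $x$. It is affine in each $p_{l1}(x)$, $l\ne j$. The coefficient of $\prod_{l\ne j}p_{l1}(x)$ is the $(N-1)$th difference of $h$, which is nonzero.

Fix $\ell\in Y$ and a covector $\omega=(\omega_{jkx})$ that annihilates the tangent space of $Y$ at $\ell$. A bracket with a constant field is a directional derivative. Hence the analytic function

$$
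(t,u,v)\mapsto\omega^\top\zeta_k\Big(\ell+\sum_jt_j\xi_j+u\xi_g+v\xi_e\Big)
$$

has a zero Taylor series at the origin and vanishes on $\mathbb R^{N+2}$.

Let $\sigma$ be the logistic function, and define $\alpha_l(x)$ by $\sigma(\alpha_l(x))=p_{l1}(x)$ at $\ell$. At the shifted point, firm $l$ chooses action 1 with probability $\sigma(t_l+\alpha_l(x)+ug(S)+ve(y_l))$. Fix $j$ and differentiate once in each $t_l$, $l\ne j$. The terms of any firm $j'\neq j$ drop out, because $h_{j'}$ does not depend on $t_{j'}$. This leaves

$$
\sum_x\omega_{jkx}\prod_{l\ne j}\sigma'\big(t_l+\alpha_l(x)+ug(S)+ve(y_l)\big)=0\quad\text{for all }t,u,v.\tag{7}
$$

Call the set of states with a given value of $(S,y_{-j})$ a *$j$-cell*. Each product in (7) is a translate of $t_{-j}\mapsto\prod_{l\ne j}\sigma'(t_l)$. Distinct translates of a nonzero integrable function are linearly independent, as their Fourier transforms show. Since $g$ and $e$ are one-to-one, states in different $j$-cells give different translates for all $(u,v)$ outside finitely many lines. For such $(u,v)$, the sum in (7) vanishes over each $j$-cell $I$ separately. The terms in $u$ and $v$ are common within a cell and can be absorbed into $t$, so

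$$
\sum_{x\in I}\omega_{jkx}\prod_{l\ne j}\sigma'(t_l+\alpha_l(x))=0\quad\text{for all }t .
$$

Integrating over $\mathbb R^{N-1}$ gives $\sum_{x\in I}\omega_{jkx}=0$. Integrating over the half-space $t_l\le0$ gives $\sum_{x\in I}\omega_{jkx}p_{l1}(x)=0$. Because $\ell$ and $\omega$ were arbitrary, the fields $\sum_{x\in I}\partial_{jkx}$ and $\sum_{x\in I}p_{l1}(x)\partial_{jkx}$ are tangent to $Y$ for all $j$, all $l\ne j$, all $k<K$, and all $j$-cells $I$.

Now fix a state $x^*$ and firms $j\ne l$. Let $I$ be the $j$-cell of $x^*$ and $I'$ its $l$-cell. Then $I\cap I'=\{x^*\}$, and

$$
\Big[\sum_{x\in I'}\partial_{l1x},\ \sum_{x\in I}p_{l1}(x)\partial_{jkx}\Big]=p_{l1}(x^*)\big(1-p_{l1}(x^*)\big)\,\partial_{jkx^*}.
$$

Every coordinate direction is therefore tangent to $Y$, and $Y$ is open in $\Delta$.

It follows that $\Gamma_p=0$, that is, $\Lambda\subset\mathcal N_p$, for all $p$ in an open set. A nonzero vector in $\mathbb R^K$ is proportional to at most one probability vector, so $\Lambda=0$ and $r=0$. By Step 1, the Zariski closure of $\Sigma$ is then the whole space. This contradicts the choice of $f$. ∎

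### A.2 Proof of Lemma 1

Let $MV:=(P_yTV_k)_{k,y}$. At any point of $\Omega$, firm $i$'s block of $\psi$ equals

$$L_{\beta_i}(\pi,V)=L_\beta(\pi,V)+(\beta-\beta_i)MV.$$

In equilibrium, a value $\beta\ne\beta_i$ is therefore in the identified set if and only if $V$ lies in

$$\mathcal V(\beta):=\{V\in\mathcal E^K:MV\in H(\beta)\}.$$

Since $H^+=H(\beta)+M\mathcal E^K$, the subspace $\mathcal V(\beta)$ has codimension $c(\beta)$ in $\mathcal E^K=\mathbb R^J$. This proves the last claim of the lemma.

Fix $p$ with all $P_y$ invertible, and consider the semialgebraic set $\{(\beta,V):\beta\in[0,1),\ V\in\mathcal V(\beta)\}$.

- In (a), its dimension is at most $J-1$, so its projection on $V$ is null.
- In (b), its dimension is at most $J$, so the set of $V$ with an infinite fiber is null.
- In (c), $\mathcal V(0)$ is a proper subspace and hence null.

In each case the exceptional subset of $\Omega$ is semialgebraic by the Tarski–Seidenberg theorem and null by Fubini's theorem. It is thus thin, and Proposition 1 applies. ∎

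### A.3 Proof of Lemma 2

Multiplying block $(k,y)$ by $P_y^{-1}$ maps $H^+$ isomorphically onto the space of arrays $(V'_y-TW_k-\pi_{ky})_{k,y}$ with $V',W\in\mathcal E^K$ and $\pi\in\mathcal P$. This space contains $\mathcal G^{K^2}$, because any $\pi_{Ky}\in\mathcal G$ can be absorbed into $V'_y$.

Modulo $\mathcal G$, each $V'_y$ ranges over a space of dimension $mn-\dim\mathcal G$, and each $TW_k$ over a subspace of dimension $\kappa(\mathcal G)$. The array is zero modulo $\mathcal G^{K^2}$ exactly when these $2K$ classes coincide. Hence

$$
\begin{aligned}
\dim H^+&=K^2\dim\mathcal G+K(mn-\dim\mathcal G)+(K-1)\kappa(\mathcal G)\\
&=Kmn+\dim\mathcal P_0(\mathcal G)+(K-1)\kappa(\mathcal G).
\end{aligned}
$$

Subtracting $\dim H(\beta)=Kmn+\dim\mathcal P-\dim\operatorname{Ker}L_\beta$ gives the result. ∎

### A.4 Proof of Proposition 2

We may restrict attention to $p$ for which all $P_y$ are invertible. Since $\kappa(\mathcal F)=md$, Lemma 2 gives

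$$
c(\beta)=mb+\big(\dim\operatorname{Ker}L_\beta-Km\big).\tag{8}
$$

The term in parentheses is nonnegative, because the kernel contains the pairs $(G_\beta\chi,\chi)$.

**Step 1: The discount factor in case (a).** We claim that $s/n<(K-1)/(2K-1)$ in case (a). The ratio $s/n$ is nonincreasing in $N$, because adding a firm multiplies it by $(N+K-1)/(NK)\le1$. For $(N,K)=(5,2)$, it equals $5/16<1/3$. For $N=4$ and $K\ge3$,

$$
\frac sn=\frac{(1+1/K)(1+2/K)}6\le\frac{10}{27}<\frac25\le\frac{K-1}{2K-1}.
$$

The claim follows. It implies $d>s$ and $b=(K-1)n-(2K-1)s+K>2$. By (8) and Lemma 1(a), the identified set is generically $\{\beta_i\}$.

**Step 2: A reduced system.** Let $A:\mathcal E\to\mathcal E/\mathcal F$ be the quotient map. An element $(\pi,V)$ of $\operatorname{Ker}L_\beta$ is determined by $V$, and $V$ occurs if and only if

$$A(P_y^{-1}V_y-\beta TV_k)=0\quad\text{for all }k,y.$$

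Define $R(\alpha,\beta):\mathcal E^K\to(\mathcal E/\mathcal F)^{2K-1}$ by the components

$$
A(V_k-V_K)\ \ (k<K),\qquad A(P_y^{-1}V_y-P_K^{-1}V_K)\ \ (y<K),\qquad A(\alpha P_K^{-1}V_K-\beta TV_K).
$$

Because $T$ acts invertibly on $\mathcal E/\mathcal F$, we have $\operatorname{Ker}L_\beta\cong\operatorname{Ker}R(1,\beta)$ for $\beta\ne0$. The kernel of $R(\alpha,\beta)$ contains $\mathcal C^K$ and is unchanged when $(\alpha,\beta)$ is multiplied by a nonzero scalar.

**Step 3: Payoffs in case (a).** It suffices to find one $p$ with $\operatorname{Ker}R(0,1)=\mathcal C^K$. At that $p$, $R(1,\beta)$ has the same kernel for large $\beta$. A minor of $R(1,\beta)$ of order $Kmn-Km$ is then a nonzero rational function of $(\beta,p)$. By Proposition 1, $\operatorname{Ker}L_{\beta_i}$ generically consists only of the pairs $(G_{\beta_i}\chi,\chi)$, as required.

Take rival strategies that do not depend on $S$. At $\alpha=0$, the matrix $T$ cancels and the system splits across values of $S$, so we may take $m=1$. We need the following property:

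$$
\text{if all }V_y\in\mathcal F\text{ and the classes }AP_y^{-1}V_y\text{ coincide, then all }V_y\text{ are constant.}\tag{9}
$$

First allow $P_y$ to be any invertible matrices whose rows sum to one. We have $s-1\le d$, and $b\ge0$ gives $K(d-s+1)\ge d$. Hence there are subspaces $\mathcal D_1,\dots,\mathcal D_K$ of $\mathcal E/\mathcal F$, each of dimension $s-1$, with zero intersection. Take a basis $\mathbf 1,f_1,\dots,f_{s-1}$ of $\mathcal F$. Choose an invertible $P_y^{-1}$ that fixes $\mathbf 1$ and sends $f_1,\dots,f_{s-1}$ to representatives of a basis of $\mathcal D_y$. The common class in (9) lies in every $\mathcal D_y$ and so is zero. Each $V_y$ is then constant, and (9) holds.

These matrices need not come from independently randomizing rivals. To correct this, consider the linear system

$$
P_y(W+\phi_y)=V_y,\qquad y=1,\dots,K,
$$

in the unknowns $W\in\mathcal E$ and $V_y,\phi_y\in\mathcal F$, with $\phi_K=0$. Its constant solutions form a $K$-dimensional space. For invertible $P_y$, property (9) says that there are no others. So a minor of the coefficient matrix, of order equal to the number of unknowns minus $K$, is nonzero at the matrices just constructed.

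Each row of each $P_y$ enters only one scalar equation, so this minor is affine in each such row separately. A row that sums to one is an affine combination of unit vectors. The minor is therefore nonzero for some choice of unit-vector rows. Such rows describe pure strategies of the rivals, so the minor is a nonzero polynomial in $p$. Any $p$ at which this polynomial and all $\det P_y$ are nonzero satisfies (9). This completes case (a).

**Step 4: The discount factor in case (b).** We show that, for $p$ outside a thin set, $R(\alpha,\beta)$ is onto for all nonzero $(\alpha,\beta)\in\mathbb C^2$. Failure of surjectivity is an algebraic condition on $p$ and the point $(\alpha:\beta)$ of the complex projective line. By the main theorem of elimination theory, the set of $p$ at which it fails for some $(\alpha:\beta)$ is Zariski closed within $\{\prod_y\det P_y\ne0\}$. One example therefore suffices.

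Take rival strategies that do not depend on $S$, and put $T$ in triangular form over $\mathbb C$. Then $R(\alpha,\beta)$ is block triangular. Its diagonal blocks are the maps for $m=1$ evaluated at $(\alpha,\lambda\beta)$, where $\lambda\ne0$ runs over the eigenvalues of $T$. So we may again take $m=1$.

Let $\mathcal O$ be the space of complex row vectors that annihilate $\mathcal F$. A left null vector of $R(\alpha,\beta)$ consists of $\gamma_k$ $(k<K)$, $\mu_y$ $(y<K)$, and $\mu$, all in $\mathcal O$. Collecting the coefficient of $V_y$ for $y<K$ gives $\gamma_y=-\mu_yP_y^{-1}$. Together with the coefficient of $V_K$, this yields

$$
\mu_yP_y^{-1}\in\mathcal O\ \ (y<K),\qquad\sum_{y<K}\mu_y(P_y^{-1}-P_K^{-1})+\mu(\alpha P_K^{-1}-\beta I)=0.\tag{10}
$$

We give strategies for which (10) forces all $\mu_y$ and $\mu$ to be zero.

*Three firms.* Let the first rival repeat its lagged action. Let the second follow a Markov chain in its own action, whose transition matrix $Q_0$ is triangular with distinct positive diagonal entries. Then $P_y=P:=I\otimes Q_0$ for all $y$.

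Write row vectors as $K\times K$ matrices. Then $\mathcal O$ is the space of antisymmetric matrices, and $P^{-1}$ acts by $\nu\mapsto\nu Q_0^{-1}$. If $\nu$ and $\nu Q_0^{-1}$ are both antisymmetric, then $\nu Q_0^{-1}=(Q_0^{-1})^\top\nu$. For an eigenbasis $v_1,\dots,v_K$ of $Q_0$, this gives $v_j^\top\nu v_l=0$ for $j\ne l$, since the eigenvalues are distinct. Antisymmetry gives the same for $j=l$. Hence $\nu=0$.

The first part of (10) now gives $\mu_y=0$, and the second gives $\alpha\mu P^{-1}=\beta\mu$. If $\alpha\ne0$, then $\mu P^{-1}\in\mathcal O$, so $\mu=0$. If $\alpha=0$, then $\mu=0$ directly.

*Four firms and two actions.* Label the rivals' profiles $z_0$ (none active), $z_1,z_2,z_3$ (one active), $z_1',z_2',z_3'$ (two active), and $z_0'$ (all active). Identify each profile with its unit row vector. Then $\mathcal O$ consists of the vectors with zero total mass on each of the four groups. Let $P_1^{-1}$ be the permutation matrix that acts on row vectors by

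$$
z_1\to z_1',\quad z_2\to z_2',\quad z_3\to z_0,\quad z_1'\to z_1,\quad z_2'\to z_3',\quad z_3'\to z_0',\quad z_0\to z_2,\quad z_0'\to z_3 .
$$

Define $P_2^{-1}$ in the same way after replacing the subscripts $1,2,3$ by $2,3,1$. Both $P_1$ and $P_2$ come from pure strategies.

Suppose $\nu\in\mathcal O$ and $\nu P_1^{-1}\in\mathcal O$. The masses of $\nu P_1^{-1}$ at $z_0$, at $z_0'$, and on $\{z_1,z_2,z_3\}$ show that $\nu$ vanishes at $z_3$, $z_3'$, and $z_1'$. Hence $\nu$ is a multiple of $u_1:=z_1-z_2$, whose image is $u_1':=z_1'-z_2'$. For $P_2^{-1}$, the corresponding vectors are $u_2:=z_2-z_3$ and $u_2':=z_2'-z_3'$. These four vectors are linearly independent.

By (10), $\mu_1=t_1u_1$ for some scalar $t_1$, and

$$(\mu_1-\alpha\mu)P_2^{-1}=t_1u_1'-\beta\mu\in\mathcal O.$$

Therefore $\mu_1-\alpha\mu=t_2u_2$ for some $t_2$, and

$$
\alpha\mu=t_1u_1-t_2u_2,\qquad\beta\mu=t_1u_1'-t_2u_2' .
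$$

Thus $\beta(t_1u_1-t_2u_2)=\alpha(t_1u_1'-t_2u_2')$. Independence and $(\alpha,\beta)\ne0$ give $t_1=t_2=0$, and then $\mu_1=\mu=0$.

By Proposition 1, $R(1,\beta)$ is generically onto for all $\beta$ simultaneously. For $\beta\in(0,1)$, it follows that

$$
\dim\operatorname{Ker}L_\beta=Kmn-(2K-1)md=Km-mb.\tag{11}
$$

Then $c(\beta)=0$ by (8), and $\beta$ is in the identified set by Lemma 1. At $\beta=0$, the kernel is described by $V_y\in P_y\mathcal F$ and has dimension $Kms$. So $c(0)=(K-1)md\ge1$, and Lemma 1(c) excludes $0$. This proves (b).

**Step 5: Case (c) and the competitive effects.** If $N=2$, then $\mathcal F=\mathcal E$ and $L_\beta$ is onto for every $\beta$. This proves (c), and (11) holds with $d=0$.

Finally, suppose $(\pi,V)\in\operatorname{Ker}L_{\beta_i}$ has no competitive effects, so that all $\pi_{ky}\in\mathcal C$. The equation $V_K=P_K(\pi_{KK}+\beta_iTV_K)$ has the unique solution $V_K=(I-\beta_iT)^{-1}\pi_{KK}\in\mathcal C$. Then $V_y=P_y(\pi_{Ky}+\beta_iTV_K)\in\mathcal C$ for all $y$, and $\pi=G_{\beta_i}V$.

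The competitive effects consistent with the data at $\beta_i$ therefore form an affine space of dimension $\dim\operatorname{Ker}L_{\beta_i}-Km$. By (11), this equals $-mb$ in cases (b) and (c). It is positive, because $b=-K(K-1)$ for $N=2$, $b=-3K(K-1)/2$ for $N=3$, and $b=-2$ for $(N,K)=(4,2)$. ∎

### A.5 Proof of Proposition 3

Suppose all $P_y$ are invertible, and fix $\beta\in[0,1)$. The map $\chi\mapsto(\chi_y-\beta T\chi_K)_y$ is a bijection of $\mathcal C^K$. For each $\pi\in\mathcal P$, there is thus a $\chi$ with $\pi-G_\beta\chi\in\mathcal P_0(\mathcal G)$, and

$$L_\beta(\pi,V)=L_\beta(\pi-G_\beta\chi,\,V-\chi).$$

So $H(\beta)$ is the same for $\mathcal P$ as for $\mathcal P_0(\mathcal G)$. The same is true of $H^+$, by the dimension formula in Appendix A.3.

On $\mathcal P_0(\mathcal G)\times\mathcal E^K$, the map $L_\beta$ is injective. To see this, suppose $L_\beta(\pi,V)=0$. The block $(K,K)$ gives $V_K=\beta P_KTV_K$, so $V_K=0$. The blocks $(K,y)$ then give $V=0$, and the remaining blocks give $\pi=0$.

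Lemma 2 now yields $c(\beta)=(K-1)\kappa(\mathcal G)$ for all $\beta\in[0,1)$. The three claims follow from Lemma 1. ∎
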